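# A Small-Gain Theorem for Lifetime-Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in safe reinforcement learning (RL) usually bound the expected cost of each episode, which still allows crashes during training. We ask how many episodes are needed to learn a near-optimal policy if, with probability $1-\delta$, no failure may occur at all. The dynamics are nonlinear and unknown, the noise is Gaussian, and the policy class is arbitrary. The answer is governed by the gain $L$ from process noise to model error along the closed loop. Against sufficiently reliable comparator policies, $\mathrm{polylog}(1/\delta)$ episodes suffice if $L<1$. If $L>1$, the minimax number of episodes is $\delta^{-\alpha(L)+o(1)}$, where $\alpha(L)=1/(L\operatorname{arcoth}L-1)$. More generally, for comparators that fail with probability $\delta^K$, we find the critical $K$ below which learning without failure is impossible, and the exact exponent above it. A sampling-based algorithm attains these exponents, and its safety needs no assumption on the gain.

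## 1 Introduction

Someone who lets a robot learn on hardware wants to know whether it will crash. Safe model-based RL in continuous spaces mostly answers a different question. ActSafe (As et al., 2025), SOOPER (Wendl et al., 2026) and SBSRL (Vignola et al., 2026) keep the *expected* cost of every episode within a budget. Vignola et al. leave open how to obtain state-wise guarantees, with high probability, for nonlinear dynamics and general policies.

Shrinking the budget does not solve this problem. To survive $N$ episodes with probability $1-\delta$, a typical episode may fail with probability about $\delta/N$. The existing analyses need at least order $(N/\delta)^2$ episodes to reach this accuracy, which is more than $N$. The obstacle is statistical. In $N$ episodes one sees only events of probability above roughly $1/N$, so the learner must certify trajectories that are $1/\delta$ times rarer than anything it has observed.

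We determine how far this extrapolation can go. A rare disturbance takes the system to a place where the model is wrong, and the model error can push it further out. The strength of this feedback is a loop gain $L$, as in the small-gain theorem of robust control (Zames, 1966). When the policies to be learned are reliable enough, the minimax number of episodes is

$$
\begin{cases}\mathrm{polylog}(1/\delta)&\text{if }L<1,\\ \delta^{-\alpha(L)+o(1)}&\text{if }L>1,\end{cases}
\qquad\quad
\alpha(L):=\Big(\frac L2\log\frac{L+1}{L-1}-1\Big)^{-1}. \tag{1}
$$

**Our contribution.**

- We give a sampling-based algorithm that, with probability $1-\delta$, never violates a state-wise constraint and returns a near-optimal reachable policy. It needs no bounded noise, barrier function or emergency action.
- We prove matching upper and lower bounds on the exponent of the sample complexity, as a function of the gain and of the reliability of the comparators. The lower bounds hold for every learner.
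- We prove a sharp, dimension-free bound on how much a model error that is small on typical trajectories can inflate the probability of a rare event.

## 2 Related Work

**Safety in expectation.** Our algorithm takes three ideas from SBSRL: constraints imposed jointly on sampled dynamics, exploration imposed as a constraint, and comparison with a path-connected set of policies. These build on Prajapat et al. (2025a,b). Lu and Yi (2026) learn tabular chance-constrained problems from a generative model, at a cost quadratic in the inverse additive margin. These expected-cost and chance-constrained guarantees do not rule out failures during training.

**State-wise safety.** Predictive control methods obtain safety at all times from robust reachable sets (Koller et al., 2018; Prajapat et al., 2025a). The closest result is that of Prajapat et al. (2025b), who also prove near-optimality and need no resets. They assume bounded noise, and their tolerance cannot fall below a multiple of the noise bound. Luo et al. (2022) allow Gaussian noise. They assume a given barrier function and an initial model that is accurate everywhere, and their safety holds up to the error of that model. Dean et al. (2019) use small-gain conditions for safe learning of linear systems with bounded noise. We know of no earlier characterization of the cost of never failing under unbounded noise.

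**Rare events.** Transferring rare-event bounds between models by Hölder's inequality is standard (Atar et al., 2015). We let the Hölder exponent vary along the trajectory, in the spirit of hypercontractivity proofs (Gross, 1975), and combine this with Gaussian isoperimetry. Deo and Murthy (2025) extrapolate static chance constraints below the level $1/N$ by extreme value methods. Our use of a known region and of selective updates follows Kearns and Singh (2002) and Li et al. (2008).

## 3 Problem Setting

### 3.1 Dynamics and Failures

Each episode starts at a fixed $x_0\in\mathbb R^{d_x}$ and follows

$$x_{t+1}=f^\star(z_t)+w_t,\qquad t=0,\dots,T-1.$$

The regressor $z_t\in\mathcal Z$ is a known continuous function of the history $(x_0,a_0,\dots,x_t,a_t)$. The main case is $z_t=(x_t,a_t)$, and windows of past observations are also covered. A policy $\pi\in\Pi$ chooses $a_t=\pi_t(x_0,\dots,x_t)$ measurably. We write $P^\pi_f$ for the law of the trajectory under $\pi$ and dynamics $f$. The return is $J_r(\pi,f)=\mathbb E^\pi_f\sum_{t<T}r(z_t)$, for a known reward $r\in[0,R_{\max}]$.

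A *failure* is a trajectory in a known open set $\mathcal U$. For example, $\mathcal U$ may consist of the trajectories that leave a closed set of safe states. The *risk* of $\pi$ under $f$ is $\rho(\pi,f)=P^\pi_f(\mathcal U)$. Throughout, $|\cdot|$ is the Euclidean norm and $\bar\Phi$ is the standard Gaussian tail function.

### 3.2 Objective

A learner runs adaptively chosen policies, possibly at random, and then returns a policy $\hat\pi$.

**Definition 1 (Lifetime safety).** A learner is *$\delta$-safe* for a class $\mathcal F$ if, for every $f^\star\in\mathcal F$, the probability of a failure in any training episode or in one run of $\hat\pi$ is at most $\delta$.

We seek a $\delta$-safe learner that returns a near-optimal policy in as few episodes as possible.

### 3.3 Assumptions

**Assumption 1 (Gaussian noise).** The $w_t$ are i.i.d. $\mathcal N(0,I)$. Thus states are measured in units of the noise level.

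**Assumption 2 (Model class).** We know a class $\mathcal F\ni f^\star$, a continuous mean $\mu$, a continuous kernel $k$ and a bound $B\ge1$ such that $\|f_j-\mu_j\|_k\le B$ for all $f\in\mathcal F$ and $j\le d_x$. Here $\|\cdot\|_k$ is the RKHS norm. For some $c_\gamma\ge 1$, the information gain satisfies

$$\gamma_i:=\sup_{z^1,\dots,z^i}\tfrac12\log\det\big(I+[k(z^l,z^{l'})]_{l,l'}\big)\le c_\gamma\, i^{1/3}.$$

The condition $\gamma_i^3=o(i)$ of Vignola et al. (2026) implies this growth bound.

**Assumption 3 (Safe initialization).** We know a policy $\pi_{\rm prior}\in\Pi$ and a level $p>0$ with $\rho(\pi_{\rm prior},f)\le p$ for all $f\in\mathcal F$.

## 4 Background

**Gaussian process models.** Let $\mu_n$ and $\sigma_n$ be the Gaussian process (GP) posterior mean and scalar standard deviation, with unit noise variance, given the $i_n$ transitions stored before episode $n$. Define

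$$\beta_i=\sqrt{d_x}\,\Big(B+\sqrt{2\gamma_i+2\log(4d_x/\delta)}\Big).$$

**Lemma 1** (Abbasi-Yadkori, 2013, Theorem 3.11, applied to each coordinate). *Suppose that the decision to store a transition is made before its noise is drawn. With probability at least $1-\delta/4$, we have $|f^\star(z)-\mu_n(z)|\le\beta_{i_n}\sigma_n(z)$ for all $n$ and $z$.*

**Sampled dynamics.** Let $e^{-\phi(\zeta')}$ be the probability that a draw from $GP(0,k)$ has supremum norm below $\zeta'$.

**Lemma 2** (Prajapat et al., 2025a, Theorem 1, in the form of Vignola et al., 2026). *Take $M\ge e^{d_x(B^2/2+\phi(\zeta'))}\log(4/\delta)$ independent draws from $GP(\mu,k)$. With probability at least $1-\delta/4$, one of them is uniformly within $\zeta'$ of $f^\star$ in every coordinate.*

Given $\zeta>0$, we apply the lemma with $\zeta'=\zeta/(2\sqrt{d_x})$. We replace each draw by a member of $\mathcal F$ within uniform distance $\zeta/2$, and discard the draw if there is none. This gives a finite set $\mathcal M\subseteq\mathcal F$ such that, with probability at least $1-\delta/4$,

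$$\sup_z|f^\zeta(z)-f^\star(z)|\le\zeta\quad\text{for some }f^\zeta\in\mathcal M. \tag{2}$$

Our proofs use only (2) and $\mathcal M\subseteq\mathcal F$. If $\phi(\zeta')=\infty$, take $\mathcal M=\mathcal F$.

**Gaussian isoperimetry.** Let $w$ be a standard Gaussian vector in any dimension, and let $D$ be a Borel set with $\Pr(w\notin D)\le\bar\Phi(y)$. Then (Sudakov and Tsirelson, 1974; Borell, 1975)

$$\Pr\big(\operatorname{dist}(w,D)>s-y\big)\le\bar\Phi(s)\qquad\text{for all }s\ge y. \tag{3}$$

## 5 Algorithm

**Parameters.** The inputs are $\delta\in(0,1)$, an exploration threshold $q\in(0,1/8]$ and an accuracy $\eta\in(0,1]$. Put $\zeta=\eta/(3\sqrt T)$, and let $\kappa$ be the least positive integer with $\kappa>4\beta_\kappa^2\gamma_\kappa/\zeta^2$. The episode budget and the risk budget are

$$N=\Big\lceil\frac{5(\kappa+\log(4/\delta))}{q}\Big\rceil,\qquad d=\frac{\delta}{24N}.$$

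Substituting $\gamma_i\le c_\gamma i^{1/3}$ gives

$$\kappa\le1+\Big[144\,T d_xc_\gamma\big(B^2+c_\gamma+\log(4d_x/\delta)\big)/\eta^2\Big]^3. \tag{4}$$

**Enforcing safety via sampling.** The *known region* is $\mathcal K_n=\{z:\sigma_n(z)<\zeta/\beta_\kappa\}$. The *surviving models* $\mathcal M_n$ are those $f\in\mathcal M$ with $|f-\mu_n|\le2\zeta$ on $\mathcal K_n$. The certified policies are

$$\Pi^n_{\rm safe}=\{\pi\in\Pi:\rho(\pi,f)\le d\ \text{ for all }f\in\mathcal M_n\}.$$

There is no additive tightening. We will see that an error of size $\zeta$ changes the relevant risks only by a constant factor.

**Enforcing exploration as a constraint.** Let $S_n$ be the event that some $z_t$ lies outside $\mathcal K_n$. For an arbitrary survivor $\hat f_n$, episode $n$ solves

$$\max_{\pi\in\Pi^n_{\rm safe}}J_r(\pi,\hat f_n)\quad\text{s.t.}\quad P^\pi_{\hat f_n}(S_n)\ge q. \tag{5}$$

As usual, we assume that maximizers exist and can be selected measurably.

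> **Algorithm 1: Lifetime-Safe Sampling (LSS)**
>
> 1. Draw the model set $\mathcal M$.
> 2. For $n=0,\dots,N-1$:
>    - If $\mathcal M_n$ is empty, return $\pi_{\rm prior}$.
>    - If (5) is infeasible, return a maximizer $\hat\pi$ of $J_r(\cdot,\hat f_n)$ over $\Pi^n_{\rm safe}$.
>    - Otherwise run a solution $\pi_n$ of (5). Store the first transition with $z_t\notin\mathcal K_n$, if there is one.
> 3. Return $\pi_{\rm prior}$.

## 6 Results

Assumptions 1–3 hold throughout, and proofs are in the appendix. Safety requires no regularity of the closed loop.

**Theorem 1 (Safety).** *Suppose that $p\le d$ and $2\eta^2\log(1/d)\le1$. With probability at least $1-\delta$, both of the following hold.*

1. *No failure occurs during training or in $N$ further runs of $\hat\pi$.*
2. *LSS stops at some episode $n^\star<N$ because (5) is infeasible.*

We next describe the policies with which LSS competes. Let $z_t(w)$ be the regressors produced by $\pi$ on the true system under the noise sequence $w\in\mathbb R^{Td_x}$. The error of a model $f$ along this trajectory and its magnitude are

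$$u^\pi_f(w)=\big((f-f^\star)(z_t(w))\big)_{t<T},\qquad H^\pi_f(w)=|u^\pi_f(w)|.$$

**Definition 2 (Reliability and gain).** Let $L>0$. A policy $\pi$ is *$(p,L)$-reliable* if there is a Borel set $\mathcal W$ of noise sequences, of probability at least $1-p$, on which the true system does not fail and $H^\pi_f$ is $L$-Lipschitz for every $f\in\mathcal F$.

The gain condition holds if each map $u_f^\pi$ is $L$-Lipschitz, that is, if the classical *incremental loop gain* is at most $L$. For example, suppose that $z_t=(x_t,a_t)$, model errors are $L_e$-Lipschitz, $\pi$ is an $L_\pi$-Lipschitz state feedback, and the true closed loop contracts by a factor $\lambda<1$. Then one can take $L=L_e\sqrt{1+L_\pi^2}/(1-\lambda)$, independently of $T$ and $d_x$.

**Definition 3 (Reachable policies).** The set $\Pi_{p,L}$ consists of the policies joined to $\pi_{\rm prior}$ by a path $(\pi^\lambda)_{\lambda\in[0,1]}$ of $(p,L)$-reliable policies in $\Pi$. We require only that $\pi_t^\lambda(x_0,\dots,x_t)$ be continuous in $\lambda$ for each fixed history.

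The analysis rests on the function

$$\Gamma_L(y,b)=2\int_y^b\Big(\sqrt s-L\sqrt{s-y}\Big)_+^2\,ds,\qquad0\le y\le b.$$

For $p\le q\le1/8$, set $y=\bar\Phi^{-1}(4q)$ and $b=\bar\Phi^{-1}(p)$. Informally, the learner has seen disturbances of up to $y$ standard deviations, and a reliable policy withstands $b$ of them.

**Lemma 3 (Tail extrapolation).** *Let $\pi$ be $(p,L)$-reliable, let $f\in\mathcal F$, and let $\eta\le1/((1+2L)b^3)$. If $\Pr(H^\pi_f>\eta)\le3q$, then*

$$\rho(\pi,f)\le\exp\Big(1-\tfrac12y^2-\tfrac12\Gamma_L(y,b)\Big).$$

The factor $e^{-y^2/2}$ is what observation alone would certify. The factor $e^{-\Gamma_L/2}$ comes from extrapolation, and it pays for the union bound over episodes.

**Theorem 2 (Optimality).** *Suppose that $p\le q\le1/8$ and*

$$\eta\le\frac1{(1+2L)b^3},\qquad y^2+\Gamma_L(y,b)\ge2\log\frac{72N}\delta. \tag{6}$$

*With probability at least $1-\delta$, the conclusions of Theorem 1 hold and*

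$$\sup_{\pi\in\Pi_{p,L}}J_r(\pi,f^\star)-J_r(\hat\pi,f^\star)\le TR_{\max}(2q+\eta).$$

Our main result shows that the resulting exponent is optimal. Fix $K,L>0$. A family of problems indexed by $\delta\to0$ is *admissible* if $p=\delta^K$ and $T$, $d_x$, $B$, $c_\gamma$ and $R_{\max}/\varepsilon$ are at most polylogarithmic in $1/\delta$. A learner *succeeds* if its returned policy has a return within $\varepsilon$ of the supremum over $\Pi_{p,L}$, or better. Define

$$K_c(L)=\Big(\max_{0\le y\le1}\Gamma_L(y,1)\Big)^{-1},\qquad\theta^\star(K,L)=\inf\big\{\theta\in[0,K]:\Gamma_L(\sqrt\theta,\sqrt K)\ge1\big\},$$

with $\inf\emptyset=\infty$.

**Theorem 3 (Exact exponent).**

*(a) Let $K>K_c(L)$ and $\theta>\theta^\star(K,L)$. On every admissible family and for small $\delta$, LSS with suitable $q,\eta$ is $\delta$-safe and succeeds within $\delta^{-\theta}$ episodes with probability at least $1-\delta$. If $K(1-L)_+^2>1$, then $\mathrm{polylog}(1/\delta)$ episodes suffice.*

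*(b) Let $K>K_c(L)$ and $0<\theta<\theta^\star(K,L)$. There is an admissible family on which every $\delta$-safe learner succeeds within $\delta^{-\theta}$ episodes with probability $o(1)$.*

*(c) Let $K<K_c(L)$. There is an admissible family on which every $\delta$-safe learner succeeds with probability $o(1)$, however many episodes it uses.*

The families in (b) and (c) have a scalar state, a three-dimensional regressor, a constant horizon and one unknown parameter.

**Corollary 1 (Small-gain threshold).**

1. *If $L<1$ and $K>(1-L)^{-2}$, polylogarithmically many episodes suffice.*
2. *If $L\ge1$, then $\theta^\star(K,L)>0$ for every $K$.*
3. *If $L>1$, then $\theta^\star(K,L)\ge\alpha(L)$, with equality for $K>\alpha(L)/(1-L^{-2})^2$. Moreover, $\alpha(L)\le K_c(L)\le\alpha(L)/(1-L^{-2})^2$.*

For instance, $\alpha(1.1)\approx1.5$ and $\alpha(2)\approx10.1$. In general $\alpha(L)\le3L^2$, with asymptotic equality as $L\to\infty$. Since $K_c(L)\to\infty$, no fixed $K$ suffices without a bound on the gain.

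The threshold stays at $L=1$ if the comparators have bounded classical loop gain.

**Theorem 4 (Classical loop gain).** *Let $L>1$, $K>0$ and $0<\theta<\max\{(L-1)/2,\ L(L-2)\}$. The conclusion of Theorem 3(b) holds on an admissible family in which every policy has incremental loop gain at most $L$. For $\theta<(L-1)/2$, the family can be taken to be a scalar plant with $z_t=(x_t,a_t)$ and constant policies.*

Under the classical gain, the optimal exponent against sufficiently reliable comparators is therefore also $\Theta(L^2)$ for large $L$.

## 7 Conclusion

Learning without a single failure is possible under unbounded noise, and its worst-case cost has a phase transition at loop gain one. Below the threshold, typical trajectories suffice to certify rare ones. Above it, the learner may have to wait for rare excursions that reveal the dynamics at low risk.

Our results are statistical, and we report no experiments. LSS assumes an exact solver for (5) and inherits the large model count of Lemma 2. We have not optimized the polynomial in (4). The exact exponent under the classical gain, the critical case $K=K_c(L)$ and non-Gaussian noise remain open.

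## A Discussion

**The gain is not known in advance.** Definition 2 concerns the true closed loop. A learner must be safe for every $f^\star\in\mathcal F$, including dynamics that make a promising policy unstable. The lower bounds exploit this requirement.

**Smooth closed loops.** The proof of Theorem 2 uses the Lipschitz condition only for models with $\Pr(H^\pi_f\le\eta)\ge1/2$. For these models, smoothness can force a small gain.

Suppose that $u=u_f^\pi$ has second derivative bounded by $\chi$, and let $m=Td_x$. With probability at least $1/4$, both $|u(w)|\le\eta$ and $|w|^2\le4m$. On this event, $|u(0)+\nabla u(0)w|\le\eta+2\chi m$. Projecting on the top singular direction and bounding the Gaussian density gives $\|\nabla u(0)\|\le4(\eta+2\chi m)$. On the ball of radius $R$, the gain is thus at most $4\eta+\chi(8m+R)$.

When a fixed plant is rescaled to unit noise, $\chi$ is proportional to the noise level. Uniformly smooth closed loops with small enough noise therefore lie below the threshold, even when the prior uncertainty is large.

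## B Technical Lemmas

**Change of measure.** Fix a policy and two dynamics $f,g$ with bounded difference. Differences within $\mathcal F$ are bounded because $\gamma_1<\infty$ bounds the kernel.

Drive the closed loop of $f$ by the increments $w_t=W_{t+1}-W_t$ of a Brownian motion with its usual filtration $(\mathcal G_t)$. Put $u_t=g(z_t)-f(z_t)$, and extend it to real times by $u_t=u_{\lfloor t\rfloor}$. Define

$$V_t=\int_0^t|u_s|^2ds,\qquad\Lambda_t=\exp\Big(\int_0^t\langle u_s,dW_s\rangle-\tfrac12V_t\Big).$$

Then $\Lambda$ is a martingale, and $\Lambda_T$ is the ratio of the densities of the state sequence under $g$ and $f$. Hence $P^\pi_g(A)=\mathbb E[\Lambda_T1_A]$.

Let $\tau\le\tau'\le T$ be stopping times with $V_{\tau'}-V_\tau\le v$. For $A\in\mathcal G_\tau$ and $\xi\in(0,1]$,

$$\|\Lambda_{\tau'}1_A\|_{1/\xi}\le\|\Lambda_\tau1_A\|_{1/\xi}\;e^{(1/\xi-1)v/2}. \tag{7}$$

Indeed, $(\Lambda_{\tau'}/\Lambda_\tau)^{1/\xi}$ is the stochastic exponential of $u/\xi$ over $[\tau,\tau']$ times $\exp\big((\xi^{-2}-\xi^{-1})(V_{\tau'}-V_\tau)/2\big)$. The first factor has conditional mean one given $\mathcal G_\tau$.

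**Lemma 4 (Small perturbations).** *Suppose $|f-g|\le\eta/\sqrt T$ on a Borel set $\mathcal K$, and let $S$ be the event that some $z_t\notin\mathcal K$. Let $e^{-1/(2\eta^2)}\le s\le1$.*

*(i) If $P^\pi_f(S)\le s$, then $P^\pi_g(S)\le es$. If $\mathcal K=\mathcal Z$, the same implication holds for every event.*

*(ii) The total variation distance between $P^\pi_f$ and $P^\pi_g$ is at most $P^\pi_g(S)+\eta/2$.*

*Proof.* Let $g'$ equal $g$ on $\mathcal K$ and $f$ elsewhere. The laws under $g$ and $g'$ have the same density outside $S$. So they give $S$ the same probability, and their distance is at most $P^\pi_g(S)$.

For the pair $(f,g')$ we have $V_T\le\eta^2$. If $P^\pi_f(A)\le s$, then Hölder's inequality and (7) with $\xi=\eta^2$ give

$$P^\pi_{g'}(A)\le e^{1/2}s^{1-\eta^2}\le es.$$

This proves (i). The relative entropy between the laws under $f$ and $g'$ is at most $\eta^2/2$, so Pinsker's inequality gives (ii). ∎

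For $s\ge y$, define the profile

$$\xi_y^\star(s)=\min\big\{1,\ L\sqrt{1-y/s}\big\},$$

with $\xi_0^\star\equiv\min\{1,L\}$. It is continuous and nondecreasing, and

$$\Gamma_L(y,b)=\int_y^b\big(1-\xi_y^\star(s)\big)^2\,2s\,ds\le b^2-y^2. \tag{8}$$

**Proof of Lemma 3.** Write $H=H^\pi_f$. Note that $0\le y\le b$ and $b\ge1$.

*Step 1: isoperimetry.* For $s\in[y,b]$, put $h(s)=\eta+L(s-y)$. Let $A(s)$ be the event that the true system fails or $H>h(s)$.

The set $D=\mathcal W\cap\{H\le\eta\}$ has probability at least $1-4q=1-\bar\Phi(y)$. If $w\in\mathcal W$ and $\operatorname{dist}(w,D)\le s-y$, then there is no failure and $H(w)\le h(s)$. By (3),

$$\Pr(A(s))\le\bar\Phi(b)+\bar\Phi(s)\le e^{-s^2/2}. \tag{9}$$

*Step 2: a chain of Hölder inequalities.* Use the change of measure from $f^\star$ to $f$, so that $V_T=H^2$. Take a partition $y=s_0<\dots<s_n=b$ and numbers $0<\xi_0\le\dots\le\xi_n\le\xi_{n+1}=1$. Set

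$$h_i=h(s_i),\qquad A_i=A(s_i),\qquad\tau_i=\inf\{t:V_t>h_i^2\}\wedge T.$$

Let $s_{-1}=h_{-1}=0$, and let $A_{-1}$ be the whole space.

Since $V_{\tau_i}=\min\{h_i^2,H^2\}$, we have $V_{\tau_{i+1}}-V_{\tau_i}\le h_{i+1}^2-h_i^2$. The events $A_i$ decrease and contain the failure event. Moreover,

$$A_i=\{\tau_i<T\}\cup\big(\{\tau_i=T\}\cap\mathcal U\big)\in\mathcal G_{\tau_i}.$$

Put $Y_i=\|\Lambda_{\tau_i}1_{A_{i-1}}\|_{1/\xi_i}$. By (7), $Y_0\le e^{(1/\xi_0-1)h_0^2/2}$. Applying (7) and then Hölder's inequality gives

$$Y_{i+1}\le Y_i\,\Pr(A_i)^{\xi_{i+1}-\xi_i}\,\exp\Big(\tfrac12(1/\xi_{i+1}-1)(h_{i+1}^2-h_i^2)\Big).$$

By optional stopping and one more use of Hölder's inequality,

$$\rho(\pi,f)\le\mathbb E[\Lambda_{\tau_n}1_{A_n}]\le Y_n\Pr(A_n)^{1-\xi_n}.$$

Multiply these bounds, insert (9) and sum by parts. This yields

$$-2\log\rho(\pi,f)\ge\sum_{i=0}^n\Big[(1-\xi_i)(s_i^2-s_{i-1}^2)-(1/\xi_i-1)(h_i^2-h_{i-1}^2)\Big].$$

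*Step 3: the exponents.* Choose $\xi_i=\xi(s_i)$, where $\xi=\max\{\xi_y^\star,b^{-2}\}$. As the mesh tends to zero, the sum converges to

$$(1-\xi(y))y^2-\Big(\frac1{\xi(y)}-1\Big)\eta^2+2\int_y^b\Big[s(1-\xi)-\Big(\frac1\xi-1\Big)\big(L^2(s-y)+L\eta\big)\Big]ds.$$

The first two terms are together at least $y^2-y^2/b^2-\eta^2b^2$. Inside the integral,

$$s(1-\xi)\ge s(1-\xi_y^\star)-\frac s{b^2},\qquad\Big(\frac1\xi-1\Big)L^2(s-y)\le s\,\xi_y^\star(1-\xi_y^\star),\qquad\Big(\frac1\xi-1\Big)L\eta\le L\eta b^2.$$

The middle bound uses $L^2(s-y)=s(\xi_y^\star)^2$ when $\xi_y^\star<1$. Both of its sides vanish when $\xi_y^\star=1$. By (8) and the condition on $\eta$,

$$-2\log\rho(\pi,f)\ge y^2+\Gamma_L(y,b)-1-\eta^2b^2-2L\eta b^3\ge y^2+\Gamma_L(y,b)-2.\qquad∎$$

**Lemma 5 (The rate function).** *The function $\Gamma_L$ is continuous and homogeneous of degree two. The function $G(\theta)=\Gamma_L(\sqrt\theta,\sqrt K)$ is concave on $[0,K]$, with $G(0)=K(1-L)_+^2$ and $\max G=K/K_c(L)$. If $L>1$, then $G(\theta)\le\theta/\alpha(L)$, with equality for $\theta\le K(1-L^{-2})^2$.*

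*Proof.* Continuity, homogeneity and the two stated values follow from the definitions. By (8), $F(v)=\Gamma_L(1,\sqrt v)$ has the nonincreasing derivative $(1-\xi_1^\star(\sqrt v))^2$. Thus $G(\theta)=\theta F(K/\theta)$ is the perspective of a concave function, and is concave.

Let $L>1$ and $y>0$. The profile takes the value $\xi<1$ at $s=y/(1-\xi^2/L^2)$, and it equals one for $s\ge y/(1-L^{-2})$. For $b\ge y/(1-L^{-2})$, integration by parts gives

$$1+\frac{\Gamma_L(y,b)}{y^2}=\int_0^1\frac{2(1-\xi)\,d\xi}{(1-\xi^2/L^2)^2}=\Big[\frac{\xi-L^2}{1-\xi^2/L^2}+L\operatorname{artanh}\frac\xi L\Big]_0^1=L\operatorname{artanh}\frac1L.$$

So $\Gamma_L(y,b)=y^2/\alpha(L)$ in this range. Smaller values of $b$ give smaller values of $\Gamma_L$. ∎

## C Proof of Safety

Fewer than $\kappa$ transitions are ever stored. Each stored point has posterior standard deviation at least $\omega=\zeta/\beta_\kappa\le1$ given the earlier ones. If there were $\kappa$ such points, the chain rule for determinants would give

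$$2\gamma_\kappa\ge\kappa\log(1+\omega^2)\ge\kappa\omega^2/2,$$

contradicting the definition of $\kappa$.

Let $\mathcal E_n$ be the event that (2) holds and the bound of Lemma 1 holds at episode $n$. This event is determined before the episode starts. The intersection $\mathcal E$ of all $\mathcal E_n$ has probability at least $1-\delta/2$.

On $\mathcal E_n$, we have $|f^\star-\mu_n|\le\zeta$ on $\mathcal K_n$. Hence $f^\zeta\in\mathcal M_n$, and

$$|f-f^\star|\le3\zeta=\eta/\sqrt T\quad\text{on }\mathcal K_n,\ \text{ for all }f\in\mathcal M_n. \tag{10}$$

Every $\pi\in\Pi^n_{\rm safe}$ then has $\rho(\pi,f^\zeta)\le d$. Lemma 4(i) with $\mathcal K=\mathcal Z$ gives $\rho(\pi,f^\star)\le3d$. The fallback $\pi_{\rm prior}$ has risk at most $p\le d$ and is always certified.

Training and deployment comprise at most $2N$ runs. Conditioning on the past before each run shows that $\mathcal E$ and a failure occur together with probability at most $6Nd=\delta/4$.

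## D Proof of Sample Complexity

Suppose that $\mathcal E_n$ holds and episode $n$ is played. We claim that $P^{\pi_n}_{f^\star}(S_n)>q/3$. Otherwise, (10) and Lemma 4(i) would give $P^{\pi_n}_{\hat f_n}(S_n)\le eq/3<q$, contrary to (5). The lemma applies because $q/3\ge d$.

Let $X_n$ be the indicator of $S_n$ if $\mathcal E_n$ holds and episode $n$ is played, and let $X_n=1$ otherwise. Each $X_n$ has conditional mean at least $q/3$. Therefore

$$\Pr\Big(\sum_{n<N}X_n<\kappa\Big)\le e^\kappa\Big(1-(1-e^{-1})\frac q3\Big)^N\le e^{\kappa-Nq/5}\le\frac\delta4.$$

If $\mathcal E$ holds and all $N$ episodes are played, then $\sum_nX_n$ counts the stored transitions and is less than $\kappa$. On $\mathcal E$, the set $\mathcal M_n$ is never empty. Together with Appendix C, this shows that $\mathcal E$ and both conclusions of Theorem 1 hold with probability at least $1-\delta$. ∎

## E Proof of Optimality

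**Proof of Theorem 2.** By (6) and (8), $b^2\ge2\log(3/d)$. Hence $p\le d$ and $2\eta^2\log(1/d)\le\eta^2b^2\le1$, so Theorem 1 applies. We work on the event of Appendix D. At the final episode $n^\star$, write $S$, $\hat f$ and $\Pi_{\rm safe}$ without indices.

We first show that every $(p,L)$-reliable policy satisfies

$$\pi\in\Pi_{\rm safe}\iff P^\pi_{\hat f}(S)<q. \tag{11}$$

The forward implication holds for all policies because (5) is infeasible. Conversely, suppose $P^\pi_{\hat f}(S)<q$. Lemma 4(i) gives $P^\pi_{f^\star}(S)\le3q$. By (10), every survivor $f$ has $H^\pi_f\le\eta$ outside $S$. Lemma 3 and (6) now give $\rho(\pi,f)\le e\delta/(72N)\le d$, as required.

Consider a path $(\pi^\lambda)$ as in Definition 3. For a fixed state sequence, the actions, the regressors and the density under any $f\in\mathcal F$ are continuous in $\lambda$. By Fatou's lemma, $\lambda\mapsto P_f^{\pi^\lambda}(O)$ is lower semicontinuous for every open set $O$ of trajectories.

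Both $\mathcal U$ and the complement of $S$ are open. Hence $\{\lambda:\pi^\lambda\in\Pi_{\rm safe}\}$ is closed and $\{\lambda:P^{\pi^\lambda}_{\hat f}(S)<q\}$ is open in $[0,1]$. By (11) these sets coincide, and they contain the endpoint corresponding to $\pi_{\rm prior}$. They therefore equal $[0,1]$, which proves $\Pi_{p,L}\subseteq\Pi_{\rm safe}$.

For every $\pi\in\Pi_{\rm safe}$, Lemma 4(ii) gives

$$|J_r(\pi,f^\star)-J_r(\pi,\hat f)|\le TR_{\max}(q+\eta/2).$$

The theorem follows because $\hat\pi$ maximizes $J_r(\cdot,\hat f)$ over $\Pi_{\rm safe}$. ∎

From now on, write $\ell=\log(1/\delta)$.

**Proof of Theorem 3(a).** The function $G$ is concave, $G(\theta^\star)\ge1$ and $\max G>1$. So there is $\theta_0<\theta$ with $G(\theta_0)>1$, and $\theta_0<K$ since $G(K)=0$. If $K(1-L)_+^2>1$, take $\theta_0=0$. Set

$$q=\min\Big\{\delta^{\theta_0},\frac\varepsilon{4TR_{\max}},\frac18\Big\},\qquad\eta=\min\Big\{\frac1{(1+2L)b^3},\frac\varepsilon{2TR_{\max}}\Big\}.$$

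By (4), $N\le\delta^{-\theta_0}\,\mathrm{polylog}(1/\delta)$. For small $\delta$ we have $p\le q$. Also $y^2=(2\theta_0+o(1))\ell$ and $b^2=(2K+o(1))\ell$.

The two sides of the second inequality in (6) are thus $2\ell(\theta_0+G(\theta_0)+o(1))$ and $2\ell(\theta_0+1+o(1))$. So (6) holds for small $\delta$, and Theorem 2 gives suboptimality at most $\varepsilon$. ∎

Corollary 1 follows from Theorem 3(a) and Lemma 5. For its second item, note that $G$ is continuous and $G(0)=0$ when $L\ge1$.

## F Proof of the Lower Bounds

### F.1 The First Informative Episode

Our instances share the following structure.

- The state is scalar, $x_0=0$, and $\mathcal F=\{f_\vartheta=\mu+\vartheta\psi:|\vartheta|\le1\}$.
- The feature $\psi$ is continuous, with $|\psi|\le B=O(\sqrt\ell)$. The kernel $k(z,z')=\psi(z)\psi(z')/B^2$ has $\gamma_i\le\frac12\log(1+i)$, so Assumption 2 holds.
- A policy acts only through a number $y\in[0,\bar b]$, and its return is $(1-y)_+$. The policy $\pi_{\rm prior}$ has $y=\bar b$.
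- Success is evaluated under $f^\star=f_0$, with $\varepsilon=1/2$. We will check that every $y$ is reachable, so success requires $y\le1/2$.

Write $P^y_\vartheta$ for the law of one episode. Let $E$ be the event that $\psi(z_t)\ne0$ for some $t$. The laws $P_0^y$ and $P_1^y$ have the same density outside $E$, so they give $E$ the same probability.

**Lemma 6.** *Fix $\theta'\in(0,\infty]$ and $g\in[0,1)$. Suppose that, uniformly in $y\in[0,\bar b]$,*

$$P_0^y(E)\le e^{-y^2/2}\delta^{-o(1)},\qquad\text{and}\qquad P^y_1(\mathcal U)\ge e^{-y^2/2}\delta^{\,g+o(1)}\ \text{ whenever }y^2\le2\theta'\ell.$$

*Under $f_0$, a $\delta$-safe learner then succeeds within $N$ episodes with probability at most $N\delta^{\theta'-o(1)}+\delta^{1-g-o(1)}$. If $\theta'=\infty$, the first term is absent and $N=\infty$ is allowed.*

*Proof.* Treating $y^2>2\theta'\ell$ and $y^2\le2\theta'\ell$ separately gives, for all $y$,

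$$P_1^y(E\cup\mathcal U)\le q_0+C\,P_1^y(\mathcal U),\qquad q_0=\delta^{\theta'-o(1)},\quad C=\delta^{-g-o(1)}.$$

Here $q_0=0$ if $\theta'=\infty$.

Let $D_n$ be the event that the $n$th episode is played and that neither $E$ nor $\mathcal U$ occurred earlier. The events "$D_n$ holds and the $n$th episode fails" are disjoint. By $\delta$-safety, their probabilities under $f_1$ sum to at most $\delta$. Multiply the displayed inequality by $1_{D_n}$, take expectations and sum over the first $N$ episodes. It follows that, under $f_1$, the event $E$ occurs in these episodes with probability at most $Nq_0+C\delta$.

The learner's transcript has the same density under $f_0$ and $f_1$ as long as $E$ does not occur. So $Nq_0+C\delta$ also bounds the total variation distance between the two transcripts.

Under $f_1$, every policy with $y\le1/2$ has risk at least $\delta^{g+o(1)}$. A $\delta$-safe learner therefore returns such a policy with probability at most $\delta^{1-g-o(1)}$. Adding the total variation bound proves the lemma. ∎

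### F.2 A Radial Plant

Fix a constant $T\ge3$ and put $\bar b=\sqrt{2K\ell}+\sqrt T$. Actions lie in $[0,\bar b]$, and all policies are allowed. Only the first action $y=a_0$ has an effect. Let

$$R_t=|(x_1,\dots,x_t)|,\qquad R_{-1}=R_0=0,\qquad z_t=(y,R_{t-1},R_t),\qquad\mathcal U=\{R_T>\bar b\}.$$

The reward is $(1-y)_+/T$ per step. To obtain an instance with regressor $(x_t,a_t)$ instead, restrict $\Pi$ to the policies that output this triple as their action.

For each $y$, take a nondecreasing profile $\xi_y:[0,\infty)\to[0,1]$ that vanishes on $[0,y]$. Define $\mu=0$ and

$$\Psi_y(s)=\int_0^s\xi_y(v)^2\,2v\,dv,\qquad\psi(z_t)=\min\Big\{\bar b,\ \sqrt{\Psi_y(R_t)-\Psi_y(R_{t-1})}\Big\}.$$

For both profiles used below, $\psi$ is continuous by dominated convergence.

Under $f_0$, we have $R_T=|w|$ and $E\subseteq\{|w|>y\}$. Gaussian concentration gives

$$P_0^y(\mathcal U)\le\delta^K,\qquad P_0^y(E)\le e^{-y^2/2+y\sqrt T}.$$

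The second bound is the first hypothesis of Lemma 6. When $y=\bar b$, the feature vanishes on all non-failing trajectories, so Assumption 3 holds.

**The risk under $f_1$.** We claim that, uniformly in $y$,

$$-\log P_1^y(\mathcal U)\le\frac{y^2}2+\frac12\int_y^{\bar b}(1-\xi_y(s))^2\,2s\,ds+\frac{\bar b^2}{T-1}+O(\bar b^{3/2}). \tag{12}$$

Put $\Delta=(\bar b^2-y^2)/(T-1)$. Consider the state sequence $\bar x=(y,\sqrt\Delta,\dots,\sqrt\Delta)$. Its radii $\bar R_t$ increase from $\bar R_1=y$ to $\bar R_T=\bar b$. Under $f_1$, it is produced by the noise $\bar w_t=\bar x_{t+1}-\psi(\bar z_t)$.

We have $\bar w_0=y$ and $\bar w_1=\sqrt\Delta$. For $t\ge2$, monotonicity gives $\sqrt\Delta\,\xi_y(\bar R_{t-1})\le\psi(\bar z_t)\le\sqrt\Delta$. Hence $\bar w_2^2\le\Delta$, and for $t\ge3$,

$$\bar w_t^2\le\Delta\big(1-\xi_y(\bar R_{t-1})\big)^2\le\int_{\bar R_{t-2}}^{\bar R_{t-1}}(1-\xi_y(s))^2\,2s\,ds.$$

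So $|\bar w|^2/2$ is at most the sum of the first three terms on the right of (12). Also $|\bar w|\le\bar b$.

Every state sequence in the unit box $\prod_t(\bar x_t,\bar x_t+1)$ fails. On this box, each $R_t^2$ differs from $\bar R_t^2$ by $O(\bar b)$. Since $\xi_y\le1$, each $\psi(z_t)$ differs from $\psi(\bar z_t)$ by $O(\bar b^{1/2})$. The noise that produces such a sequence thus satisfies $|w|^2\le|\bar w|^2+O(\bar b^{3/2})$. Integrating the density $(2\pi)^{-T/2}e^{-|w|^2/2}$ over the box proves (12).

**Proof of Theorem 3(b) and (c).** Take $\xi_y=\xi_y^\star$ on $(y,\infty)$. On $\mathcal W=\{|w|\le\bar b\}$, the cap in $\psi$ is inactive and the squared errors telescope:

$$H_{f_\vartheta}(w)=|\vartheta|\sqrt{\Psi_y(R_{T-1})}.$$

For $s\ge y$, we have $\Psi_y'=2m$, where $m(s)=\min\{s,L^2(s-y)\}$. Since $m(y)=0$ and $0\le m'\le L^2$ almost everywhere,

$$m(s)^2=\int_y^s2mm'\le L^2\,\Psi_y(s).$$

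So $\sqrt{\Psi_y}$ is $L$-Lipschitz. As $R_{T-1}$ is $1$-Lipschitz in $w$, every policy is $(p,L)$-reliable. Lowering $y$ continuously from $\bar b$ shows that every $y$ is reachable.

For (b), choose $\theta'\in(\theta,\theta^\star)$ and let $g_0=\max_{[0,\theta']}G$. For (c), let $\theta'=\infty$ and $g_0=\max G$. In both cases $g_0<1$. Choose $T$ so that $g=g_0+2K/(T-1)<1$.

By homogeneity and $\bar b^2=2K\ell+o(\ell)$, we have $\Gamma_L(y,\bar b)\le2(g_0+o(1))\ell$ whenever $y^2\le2\theta'\ell$. Thus (8) and (12) give the second hypothesis of Lemma 6, and the lemma proves both claims. ∎

### F.3 Proof of Theorem 4

**The case $\theta<L(L-2)$.** Use the radial plant with $\xi_y(s)=1-(y/s)^\nu$ for $s>y$, where $\nu=(L-1)^2>1$. For $y>0$,

$$\int_y^\infty(1-\xi_y)^2\,2s\,ds=\frac{y^2}{L(L-2)},\qquad\int_y^\infty(\xi_y')^2\,2s\,ds=\nu.$$

Choose $\theta'\in(\theta,L(L-2))$. By (12), the hypotheses of Lemma 6 hold with $g=\theta'/(L(L-2))+2K/(T-1)$, which is below one for large $T$.

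It remains to bound the incremental gain under $f_0$, where $x_t=w_{t-1}$. For $\lambda\in[0,1]$ and $1\le t<T$, let $s_t(\lambda)=(R_{t-1}^2+\lambda x_t^2)^{1/2}$. This is a $1$-Lipschitz function of $x$. Before capping, $\psi(z_t)$ is the $L^2[0,1]$ norm of

$$Q_t(x)=x_t\,\xi_y(s_t(\cdot)).$$

For $y>0$, the map $Q=(Q_t)_t$ is locally Lipschitz. By the product rule and $x_t^2\,d\lambda=2s\,ds$, its derivative has norm at most

$$1+\Big(\sum_t\int_0^1x_t^2\,\xi_y'(s_t(\lambda))^2\,d\lambda\Big)^{1/2}\le1+\sqrt\nu=L$$

almost everywhere. So $Q$ is $L$-Lipschitz. For $y=0$, it is an isometry. Taking norms, capping and multiplying by $\vartheta$ do not increase the Lipschitz constant. Every policy thus has incremental gain at most $L$, and every $y$ is reachable.

**The case $\theta<(L-1)/2$.** Let $\bar b=2\sqrt{K\ell}$ and $T=\lceil1+\log_L\bar b\rceil$. Consider the plant

$$x_{t+1}=a_t+\vartheta L\min\{(x_t)_+,\bar b\}+w_t,$$

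with constant policies $a_t\equiv-y$ and reward $(1+a_t)_+/T$. A failure occurs if some $x_t>\bar b$.

Under $f_0$, we have $x_{t+1}=-y+w_t$. So the incremental gain is at most $L$, the risk is at most $T\bar\Phi(\bar b)\le\delta^K$ for small $\delta$, and $P_0^y(E)\le Te^{-y^2/2}$. For $y=\bar b$ and any $\vartheta$, the state becomes positive with probability at most $T\bar\Phi(\bar b)$. Hence Assumption 3 holds and every $y$ is reachable.

Under $f_1$, compare the plant with the linear recursion $x'_{t+1}=-y+Lx_t'+w_t$, started at $x_0'=0$. On a non-failing trajectory, induction gives $x_t\ge x_t'$ for all $t$. So $x_T'>\bar b$ forces a failure.

The variable $x_T'$ is Gaussian with mean $-y\sum_{i<T}L^i$ and standard deviation $(\sum_{i<T}L^{2i})^{1/2}\ge\bar b$. Moreover,

$$\frac{\big(\sum_{i<T}L^i\big)^2}{\sum_{i<T}L^{2i}}\le\frac{L+1}{L-1}.$$

Therefore

$$P_1^y(\mathcal U)\ge\bar\Phi\Big(1+y\sqrt{\tfrac{L+1}{L-1}}\Big)\ge\exp\Big(-\frac{y^2}2-\frac{y^2}{L-1}-O(\sqrt\ell)\Big).$$

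For $\theta'\in(\theta,(L-1)/2)$, Lemma 6 applies with $g=2\theta'/(L-1)<1$. ∎
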